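# Design-Free Generalization Bounds for Semiparametric Regression: Optimal Rates for Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction with sums of an unconstrained $d$-dimensional linear function and a function from a possibly nonconvex set $\mathcal H$. Huang and Szepesvári bounded the excess risk of empirical risk minimization in this model by $O(n^{-1/2})$. Their constants and their sample size requirement depend on the smallest positive eigenvalue of the Gram matrix. We give an estimator whose guarantee needs no condition on the features, holds for all sample sizes and confidence levels, and holds in expectation. If the conditional expected loss is strongly convex on a bounded interval, its excess risk is at most a constant times $(d+\log(1/\delta))/n$ plus the nonparametric rate of $\mathcal H$. For entropy of order $u^{-p}$ with $p<2$, this rate is $n^{-2/(2+p)}$ and the bound is optimal. The model may be misspecified, and the quadratic, quantile, logistic and exponential losses are covered. The main tool is geometric: away from the clipping boundary, a clipped linear space has local entropy $O(d)$ on every design. We also obtain design-free bounds for the ordinary empirical risk minimizer, clipped only at prediction time.

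## 1 INTRODUCTION

This paper concerns the finite-sample risk of learning with *partially linear models*, whose predictors have the form

$$f(x)=\phi(x)^\top\theta+h(x),\qquad \theta\in\mathbb R^d,\ h\in\mathcal H. \tag{1}$$

The feature map $\phi$ is known and $\theta$ is neither constrained nor penalized. We ask what the linear component costs in excess risk.

The closest work is that of Huang and Szepesvári [2014]. Assume a convex loss, bounded features, and a bounded class $\mathcal H$ with entropy integral $C_H$. Their Theorem 3.2 bounds the excess risk of the empirical risk minimizer, with probability $1-3\delta$, by a multiple of

$$\frac{C_H+\sqrt d\,\log U+U\sqrt{\log(1/\delta)}}{\sqrt n}. \tag{2}$$

Here $U$ is of order $1/\lambda_{\min}$, where $\lambda_{\min}$ is the smallest positive eigenvalue of $\mathbb E[\phi(X)\phi(X)^\top]$, and the multiple also depends on $U$. The theorem requires $n\gtrsim\log(d/\delta)/\lambda_{\min}$, so it yields no bound in expectation. The authors show by example that the expected risk can be infinite, and they leave faster rates open.

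Later work addresses parts of the problem. For bounded classes, bounded responses and the quadratic loss, Rakhlin et al. [2017] obtain the rate $n^{-2/(2+p)}$ without convexity. Related approaches use offset complexities [Liang et al., 2015, Kanade et al., 2022]. Such results apply to (1) after clipping, but the usual entropy bound for the clipped class multiplies $d$ by a logarithm of $n$. This logarithm is necessary for general VC classes [Rakhlin et al., 2017, Theorem 6].

For $\mathcal H=\{0\}$ and the quadratic loss, Mourtada et al. [2021] allow arbitrary features and heavier tails than we do. They obtain $d/n$ in expectation and $(d\log(n/d)+\log(1/\delta))/n$ in deviation. Tajdini et al. [2026] still report the latter as the best known bound. For partially linear models proper, Müller and van de Geer [2015] impose eigenvalue conditions. Bing and Wang [2026] obtain an additive $d/n$ for kernel ridge regression with a linear term, for the in-sample risk.

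We prove a bound of order

$$\frac{d+\log(1/\delta)}{n}+\text{the nonparametric rate of }\mathcal H \tag{3}$$

on the out-of-sample excess risk. It holds for arbitrary features, nonconvex $\mathcal H$, and convex losses that are curved only after averaging over the response. Without any curvature, the same estimator satisfies (2) with all dependence on $U$ removed and no restriction on $n$ or $\delta$.

The main idea is to clip at two levels. We train with predictions clipped at $2B$ and clip the result at $B$, where $B$ bounds the Bayes predictor. The analysis can then be centered well inside the training range, and we show that the clipped class is small near such a center.

Section 2 gives the setting and the estimator. Section 3 states the assumptions and results. The proofs are in the Appendix.

## 2 PROBLEM SETTING AND NOTATION

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $Z=(X,Y)\in\mathcal X\times\mathcal Y$, with $\mathcal Y\subset\mathbb R$. For a loss $\ell:\mathcal Y\times\mathbb R\to[0,\infty)$, define

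$$L(f)=\mathbb E\,\ell(Y,f(X)),\qquad L_n(f)=\frac1n\sum_i\ell(Y_i,f(X_i)),\qquad \bar\ell(x,p)=\mathbb E[\ell(Y,p)\mid X=x].$$

Let $\phi:\mathcal X\to\mathbb R^d$, $d\ge1$, be any measurable map. Let $\mathcal F$ be the class (1), and assume that $L^*=\inf_{f\in\mathcal F}L(f)$ is finite. As usual, estimators and suprema are assumed measurable.

We write $\|f\|^2=\mathbb Ef(X)^2$ and, for $u\in\mathbb R^n$, $\|u\|_n^2=\frac1n\sum_iu_i^2$. Inside $\|\cdot\|_n$, a function $f$ stands for its vector of sample values $f(X_{1:n})$. The Gaussian complexity of $\mathcal A\subset\mathbb R^n$ is

$$w(\mathcal A)=\mathbb E\sup_{u\in\mathcal A}\frac1n\sum_ig_iu_i,$$

with independent standard normal $g_i$. The letter $C$ denotes absolute constants, which may change from line to line.

Let $T_M(p)=\max(-M,\min(p,M))$, applied pointwise to functions and vectors. Given $B>0$, put

$$T=T_B,\qquad S=T_{2B},\qquad \mathcal C=\{Sf:f\in\mathcal F\}.$$

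Our estimator $\hat f$ is defined by

$$f_1\in\arg\min_{f\in\mathcal C}L_n(f),\qquad f_2\in\arg\min_{f\in\mathcal C}\Big\{L_n(f)+2L_n\Big(\frac{f_1+f}2\Big)\Big\},\qquad \hat f=T\Big(\frac{f_1+f_2}2\Big). \tag{4}$$

Its only tuning parameter is $B$. The two minimizations are a form of greedy $Q$-aggregation [Dai et al., 2012], a relative of the star algorithm of Audibert [2007]. Lecué and Rigollet [2014] analyze $Q$-aggregation of finite classes under general losses.

We also consider the ordinary minimizer $f_n\in\arg\min_{f\in\mathcal F}L_n(f)$. Exact minimizers need not exist. Throughout, any point whose objective is within $\sigma B/n$ of the infimum will do, with $\sigma$ as defined below.

## 3 ASSUMPTIONS AND RESULTS

We make one assumption on the loss and one on $\mathcal H$. There is none on $\phi$.

### 3.1 Assumptions

**Assumption 3.1 (Loss function).** *There are $B,\sigma>0$ and $\mu\ge0$ with the following properties.*

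*(i) Convexity: each $\ell(y,\cdot)$ is convex, and $\mathbb E\,\ell(Y,0)<\infty$.*

*(ii) Subgaussian slopes: $\ell(y,\cdot)$ is $K(y)$-Lipschitz on $[-2B,2B]$, where $\mathbb E[\exp(K(Y)^2/\sigma^2)\mid X]\le2$ a.s.*

*(iii) Bounded Bayes predictor: for almost every $x$ at which some $f\in\mathcal F$ has $|f(x)|>B$, the function $\bar\ell(x,\cdot)$ has a global minimizer in $[-B,B]$.*

*(iv) Curvature: for almost every $x$, the function $p\mapsto\bar\ell(x,p)-\mu p^2/2$ is convex on $[-2B,2B]$.*

For $\mu=0$, part (iv) follows from (i).

*Remark 3.1.* The case $\mu=0$ follows from Assumption 3.1 of Huang and Szepesvári [2014] and their bound $r_{\mathcal H}$ on the functions in $\mathcal H$. Only (iii) needs an argument. If $\phi(x)\ne0$, then $f(x)$ takes every real value as $f$ ranges over $\mathcal F$. Their level-set condition for a one-point sample then places the nonempty set $\{p:\bar\ell(x,p)\le Q\}$ inside $[-R_Q,R_Q]$, in their notation. If $\phi(x)=0$, then $|f(x)|\le r_{\mathcal H}$. Hence $B=\max(r_{\mathcal H},R_Q)$ works. We do not need their Assumptions 3.2 and 3.4.

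*Example 3.1 (Quadratic loss).* Let $\ell(y,p)=\frac12(y-p)^2$ and $\mathbb E[\exp(Y^2/B^2)\mid X]\le2$. We may take $K(y)=|y|+2B$, $\sigma=CB$ and $\mu=1$.

*Example 3.2 (Quantile loss).* For the pinball loss, take $K=1$ and $\sigma=2$. It suffices that $\mathbb E|Y|<\infty$, that the conditional quantile lies in $[-B,B]$, and that the conditional density of $Y$ is at least $\mu$ on $[-2B,2B]$. The loss itself is neither strongly convex nor exp-concave.

*Example 3.3 (Exponential and logistic losses).* If $Y=\pm1$ and $\mathbb P(Y=1\mid X)\in[\varepsilon,1-\varepsilon]$, the assumption holds with $B$, $\sigma$ and $\mu>0$ depending only on $\varepsilon$.

**Assumption 3.2 (Size of $\mathcal H$).** *There are nonrandom $N,W\ge0$ such that, almost surely,*

$$\{h(X_{1:n}):h\in\mathcal H\}\subset\mathcal N+\mathcal R$$

*for some sets $\mathcal N,\mathcal R\subset\mathbb R^n$ with $\log|\mathcal N|\le N$ and $w(\mathcal R)\le W$. These sets may depend on $X_{1:n}$.*

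The estimators do not use $N$ or $W$, so our bounds hold for the best valid pair.

*Example 3.4 (Gaussian complexity).* One may take $N=0$ and let $W$ bound the Gaussian complexity of $\mathcal H$. Under the entropy assumption of Huang and Szepesvári [2014], Dudley's bound gives $W=C\max(1,r_{\mathcal H})C_H/\sqrt n$.

*Example 3.5 (Entropy).* Suppose a nonincreasing function $H(u)$ bounds the $u$-entropy of $\mathcal H$ in $\|\cdot\|_n$ almost surely. Let $\mathcal N$ be a $\gamma$-net and $\mathcal R$ the set of residuals from nearest net points. Then $\mathcal R$ has radius at most $\gamma$, and $u$-entropy at most $2H(u)$ for $u\le\gamma$. The truncated form of Dudley's bound allows

$$N=H(\gamma),\qquad W=C\inf_{0\le\alpha\le\gamma}\Big\{\alpha+\frac1{\sqrt n}\int_\alpha^\gamma\sqrt{H(u)}\,du\Big\}.$$

If $H(u)=O(u^{-p})$, take $\gamma=n^{-1/(2+p)}$. Then $N/n+W$ is $O(n^{-2/(2+p)})$ for $p<2$, and $O(n^{-1/p})$ for $p>2$.

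### 3.2 Results

The first result is deterministic. It takes the place of a bound on the size of $\theta$.

**Theorem 3.1.** *Let $V\subset\mathbb R^n$ be a subspace of dimension at most $d$, and let $\log|\mathcal N|\le N$ and $w(\mathcal R)\le W$. For all $M,r>0$ and $u_0\in[-M/2,M/2]^n$,*

$$w\Big(\{u_0\}\cup\big\{u\in T_M(V+\mathcal N+\mathcal R):\|u-u_0\|_n\le r\big\}\Big)\le C\Big(r\sqrt{\frac{d+N}n}+W\Big). \tag{5}$$

Taking $M\ge2\|u_0\|_\infty+r\sqrt n$ shows that (5) also holds without clipping.

*Remark 3.2.* The margin between $u_0$ and the clipping level is essential. Let $V$ be the quadratic polynomials on $\{1,\dots,n\}$ and $u_0=(-M,\dots,-M)$. Then $T_MV$ contains $u_0+2Me_i$ for every coordinate vector $e_i$. At $r=2M/\sqrt n$, the local complexity is thus at least of order $r\sqrt{(\log n)/n}$, although $d=3$.

Our main result is the following.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold. For every $n\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

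$$L(\hat f)-L^*\le C\min\left\{\frac{\sigma^2\big(d+N+\log\frac1\delta\big)}{\mu n},\ \ \sigma B\sqrt{\frac{d+N+\log\frac1\delta}{n}}\right\}+C\sigma W, \tag{6}$$

*where the first entry is infinite if $\mu=0$. The same bound, with $\log\frac1\delta$ deleted, holds for $\mathbb E[(L(\hat f)-L^*)_+]$.*

*Remark 3.3 (Comparison).* Under the assumptions of Huang and Szepesvári [2014], Remark 3.1 and Example 3.4 give a bound of order $(C_H+\sqrt{d+\log(1/\delta)})/\sqrt n$. Its constants involve neither $\lambda_{\min}$ nor the size of the optimal $\theta$. If $\mu>0$, which is automatic for the quadratic loss, we obtain (3). For entropy $O(u^{-p})$ with $p<2$, it reads

$$L(\hat f)-L^*=O\Big(n^{-2/(2+p)}+\frac{d+\log(1/\delta)}n\Big). \tag{7}$$

*Remark 3.4 (Optimality).* For $d+\log(1/\delta)\le n$, no term of (7) can be improved in the worst case, even for the quadratic loss. The first term is needed when $\phi=0$ [Rakhlin et al., 2017, Theorem 7]. The term $d/n$ is needed when $\mathcal H=\{0\}$ [Tsybakov, 2003], and the confidence term is needed to estimate a Gaussian mean.

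It is also necessary to change the estimator. A rule with values in $\mathcal F$ cannot in general achieve fast rates over nonconvex classes [Lee et al., 1998]. Nor can it have a nontrivial design-free guarantee [Shamir, 2015; see Mourtada et al., 2021, Section 2].

The optimization in (4) is nonconvex even when $\mathcal H$ is convex. Our last result shows how much of the guarantee survives if one keeps the usual training procedure and only clips its predictions. For $\eta>0$ and $t\ge0$, define

$$\Delta(\eta,t)=\frac{\sigma^2(d+N+t)}{\eta n}+\sigma W.$$

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, together with one of the following:*

*(a) the loss is quadratic, in which case put $\mu=\mu_0=1$;*

*(b) $\mu>0$ and $\ell(y,0)\le BK(y)$ for all $y$, in which case put $\mu_0=\mu^2B/\sigma$.*

*Let $\pi(t)=\Delta(\mu_0,t)$ if $\mathcal H$ is convex, and $\pi(t)=\Delta(\mu_0,t)+\sigma B\sqrt{(d+N+t)/n}$ otherwise. Then*

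$$\mathbb E\,L(Tf_n)-L^*\le C\pi(0).$$

*Moreover, for each $f^\circ\in\mathcal F$ with $\|f^\circ\|_\infty\le2B$ and each $0<\delta<1$, with probability at least $1-\delta$,*

$$L(Tf_n)-L(f^\circ)\le C\pi(\log(1/\delta)).$$

The inequality in (b) can be arranged by enlarging $K$ whenever $\ell(Y,0)$ is conditionally subgaussian. The bound in expectation extends Theorem 1 of Mourtada et al. [2021], under our tail condition, to partially linear models and general losses. The restriction on $f^\circ$ cannot be dropped: their Theorem B shows that clipped least squares can have constant excess risk with constant probability.

*Remark 3.5 (No clipping).* Under the assumptions and sample size condition of Huang and Szepesvári [2014], their Theorem 3.1 gives $\|f_n\|_\infty\le r_{\mathcal H}+U$ with probability $1-\delta$. They choose $U$ so that the risk minimizer obeys the same bound. Take $B\ge r_{\mathcal H}+U$, and suppose that $\mathcal H$ is convex and that (a) or (b) holds. On that event $Tf_n=f_n$. Hence $L(f_n)-L^*\le C\Delta(\mu_0,\log(1/\delta))$ with probability $1-2\delta$. This is a fast rate for their unmodified estimator, with constants that depend on $\lambda_{\min}$ through $B$.

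## 4 CONCLUSIONS AND FUTURE WORK

When the conditional risk is curved, an unconstrained linear component adds a term of order $d/n$ to the generalization bound, whatever the features and whether or not $\mathcal H$ is convex. The guarantee has two costs. The learner must know a bound $B$ on the Bayes predictor, and we have no efficient algorithm for (4). For convex $\mathcal H$, Theorem 3.3 attains the fast rate by convex optimization, in expectation or against bounded competitors. Choosing $B$ from the data and weakening the subgaussian condition remain to be studied.

## A Appendix

We first collect some tools. Appendix B derives Theorem 3.2 from Theorem 3.1, Appendix C proves Theorem 3.1, and Appendix D proves Theorem 3.3.

For a subset $\mathcal A$ of a normed space, define

$$\gamma_2(\mathcal A)=\inf\ \sup_{u\in\mathcal A}\sum_{k\ge0}2^{k/2}\operatorname{dist}(u,\mathcal A_k),$$

where the infimum is over sets with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$. Requiring $\mathcal A_k\subset\mathcal A$ changes this by at most a factor of two. We use the norm $\|\cdot\|_n$, extended to pairs by $\|(u,u')\|_n^2=\|u\|_n^2+\|u'\|_n^2$. Using $\mathcal A_{k-1}\times\mathcal A_{k-1}$ at level $k\ge1$ shows that $\gamma_2(\mathcal A\times\mathcal A)\le C\gamma_2(\mathcal A)$. We write $\|\xi\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{\xi^2/s^2}\le2\}$.

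**Theorem A.1** (Talagrand; see Vershynin [2018], Theorems 8.6.1 and 8.5.5).

*(i) For $\mathcal A\subset\mathbb R^n$, we have $C^{-1}\gamma_2(\mathcal A)\le\sqrt n\,w(\mathcal A)\le C\gamma_2(\mathcal A)$.*

*(ii) If a process $G$ on $\mathcal A$ satisfies $\|G(u)-G(v)\|_{\psi_2}\le\kappa\operatorname{dist}(u,v)$, then with probability at least $1-2e^{-s}$,*

$$\sup_{u,v\in\mathcal A}|G(u)-G(v)|\le C\kappa\big(\gamma_2(\mathcal A)+\sqrt s\,\operatorname{diam}\mathcal A\big).$$

A set is *$\varepsilon$-separated* if its distinct points are at distance at least $\varepsilon$.

**Theorem A.2** (Pollard, Haussler; see Györfi et al. [2002], Theorems 9.4 and 9.5). *Let $\mathcal U$ be a linear space of functions of dimension at most $k$, where $k\ge1$, and let $\nu$ be a probability measure. For $0<\varepsilon\le1$, every $\varepsilon$-separated subset of $T_1\mathcal U$ in $L^2(\nu)$ has at most $(C/\varepsilon)^{Ck}$ elements.*

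**Lemma A.3.** *Under Assumption 3.1, we have $\mathbb E[K(Y)\mid X]\le\sigma$, $\mu\le\sigma/B$, and $L(Sf)\le L(f)$ for all $f\in\mathcal F$. For $f,f'\in\mathcal C$ and $\bar f=(f+f')/2$,*

$$2L(\bar f)\le L(f)+L(f')-\frac\mu4\|f-f'\|^2, \tag{8}$$

$$L(T\bar f)\le L(\bar f)-\frac\mu2\|\bar f-T\bar f\|^2. \tag{9}$$

*Proof.* The first claim is Jensen's inequality. The second follows from

$$4\mu B^2\le\bar\ell(x,2B)+\bar\ell(x,-2B)-2\bar\ell(x,0)\le4\sigma B.$$

Inequality (8) is strong convexity, integrated over $x$.

Clipping acts only at points $x$ covered by Assumption 3.1(iii). At such a point, $\bar\ell(x,\cdot)$ is nondecreasing on $[B,\infty)$ and nonincreasing on $(-\infty,-B]$. This gives $L(Sf)\le L(f)$. Together with strong convexity, it also gives $\bar\ell(x,\pm p)\ge\bar\ell(x,\pm B)+\frac\mu2(p-B)^2$ for $B\le p\le2B$, which proves (9). ∎

## B The Proof of Theorem 3.2

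We first bound a process with a negative quadratic term on a fixed design.

**Lemma B.1.** *Let $\mathcal A\subset\prod_{i=1}^nI_i$, where each $I_i$ is an interval containing $0$. Suppose that for every $r>0$, the set $\mathcal A(r)=\{0\}\cup\{u\in\mathcal A:\|u\|_n\le r\}$ has Gaussian complexity at most the right side of (5). Let $\zeta_i:I_i^2\to\mathbb R$ be independent, centered random functions that vanish at $0$ and whose Lipschitz constants have $\psi_2$-norm at most $20\sigma$. For $\eta>0$ and $t\ge0$, with probability at least $1-e^{-t}$,*

$$\sup_{v\in\mathcal A\times\mathcal A}\Big\{\frac1n\sum_i\zeta_i(v_i)-\eta\|v\|_n^2\Big\}\le C\Delta(\eta,t),$$

*where $v_i\in\mathbb R^2$ is the pair of $i$th coordinates.*

*Proof.* Put $G(v)=\frac1n\sum_i\zeta_i(v_i)$. Its increments are sums of independent centered subgaussian variables, so $\|G(v)-G(v')\|_{\psi_2}\le C\sigma\|v-v'\|_n/\sqrt n$. Also $G(0)=0$. Theorem A.1, applied to $\mathcal A(r)\times\mathcal A(r)$, shows that with probability at least $1-2e^{-s}$,

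$$\sup_{\|v\|_n\le r}G(v)\le C\sigma\Big(r\sqrt{\frac{d+N+s}n}+W\Big)\le\frac{\eta r^2}8+C\Delta(\eta,s).$$

Use this with $r_j=2^j\sigma/(\eta\sqrt n)$ and $s_j=t+j+2$ for all $j\ge0$. The failure probabilities sum to less than $e^{-t}$.

Given $v$, take the least $j$ with $\|v\|_n\le r_j$. Then $\|v\|_n^2\ge(r_j^2-r_0^2)/4$, and hence

$$G(v)-\eta\|v\|_n^2\le C\Delta(\eta,t)+\frac{\sigma^2}{\eta n}\Big(C(j+2)+\frac14-\frac{4^j}8\Big).$$

The last bracket is bounded above uniformly in $j$, and $d\ge1$. ∎

We pass to the random design by symmetrizing with an offset, as in Liang et al. [2015] and Kanade et al. [2022].

**Lemma B.2.** *Fix a measurable $f_0$ with $|f_0|\le B$, and put $E_n(f)=(L-L_n)(f)-(L-L_n)(f_0)$. Let $0<\eta\le\sigma/B$ and $t\ge0$. With probability at least $1-e^{-t}$, all $f,f'\in\mathcal C$ satisfy*

$$\Big|E_n\Big(\frac{f+f'}2\Big)\Big|\le\eta\big(\|f-f_0\|^2+\|f'-f_0\|^2\big)+C\Delta(\eta,t), \tag{10}$$

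$$\eta\|f-f_0\|_n^2\le3\eta\|f-f_0\|^2+C\Delta(\eta,t). \tag{11}$$

*Proof.* Let $P$ and $P_n$ denote population and sample averages. Suprema below run over $v=(f-f_0,f'-f_0)$ with $f,f'\in\mathcal C$. For $z=(x,y)$ and $a\in[-2B-f_0(x),\,2B-f_0(x)]^2$, let $\chi_0(z,a)$ be one of the three functions

$$\pm\Big[\ell\Big(y,f_0(x)+\frac{a_1+a_2}2\Big)-\ell(y,f_0(x))\Big],\qquad-\eta a_1^2.$$

Set $\chi=\chi_0-\frac\eta2|a|^2$, and abbreviate $\chi(z,v(x))$ to $\chi(v)$. Since $|a_1|,|a_2|\le3B$ and $\eta B\le\sigma$, the function $\chi(z,\cdot)$ is $(K(y)+11\sigma)$-Lipschitz. It vanishes at $0$.

With independent Rademacher signs $\epsilon_i$, define

$$\Xi=\sup_v\big\{(P-P_n)\chi_0(v)-\eta P|v|^2\big\}=\sup_v\Big\{(P-P_n)\chi(v)-\frac\eta2(P+P_n)|v|^2\Big\},$$

$$\Xi'=\sup_v\Big\{\frac1n\sum_i\epsilon_i\chi(Z_i,v(X_i))-\frac\eta2P_n|v|^2\Big\}.$$

Let $\lambda>0$. By Jensen's inequality, $\mathbb Ee^{\lambda\Xi}$ can only increase if we replace $P$, in the second expression for $\Xi$, by the average over an independent second sample. Exchange the $i$th points of the two samples according to $\epsilon_i$. This preserves both the joint law and the quadratic term. The resulting supremum is at most a sum of two variables, each distributed as $\Xi'$. By Cauchy–Schwarz,

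$$\mathbb Ee^{\lambda\Xi}\le\mathbb Ee^{2\lambda\Xi'}.$$

Condition on $X_{1:n}$. By Theorem 3.1 with $M=2B$ and $u_0=f_0(X_{1:n})$, Lemma B.1 applies to the sample values of $\mathcal C-f_0$. Therefore $\mathbb P(\Xi'>\alpha+\beta s)\le e^{-s}$ for all $s\ge0$, where $\alpha=C\Delta(\eta,0)$ and $\beta=C\sigma^2/(\eta n)$. It follows that $\mathbb Ee^{\Xi'/(2\beta)}\le2e^{\alpha/(2\beta)}$. Markov's inequality with $\lambda=1/(4\beta)$ gives

$$\mathbb P\big(\Xi>2\alpha+4\beta(t+\log6)\big)\le e^{-t}/3.$$

The first two choices of $\chi_0$ give (10). The third, with $f'=f$, gives (11). ∎

*Proof of Theorem 3.2.* Let $t=\log(1/\delta)$, fix $0<\eta\le\sigma/B$, and write $\Delta=\Delta(\eta,t)$. Note that $\sigma B/n\le\Delta$. By Lemma A.3, there is a nonrandom $q\in\mathcal C$ with $L(q)\le L^*+\sigma B/n$. We work on the event of Lemma B.2 for the center $f_0=Tq$.

Put $\bar f=(f_1+f_2)/2$ and

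$$a=\|f_1-q\|,\qquad b=\|f_1-f_2\|,\qquad c=\|\bar f-T\bar f\|,\qquad R=\max_{f\in\{f_1,f_2,q\}}\|f-f_0\|.$$

Let $\omega=2\eta R^2+C\Delta$, with $C$ large enough to absorb the optimization tolerance as well. By (10), $|E_n|\le\omega$ at $f_1$, $f_2$, $q$ and their midpoints. Comparing with $q$ in both minimizations of (4) gives

$$L(f_1)\le L(q)+2\omega,\qquad L(f_2)+2L(\bar f)\le L(q)+2L\Big(\frac{f_1+q}2\Big)+6\omega.$$

Apply (8) to both sides of the second inequality:

$$4L(\bar f)-L(f_1)+\frac\mu4b^2\le2L(q)+L(f_1)-\frac\mu4a^2+6\omega.$$

Using the first inequality and then (9), we obtain

$$L(\hat f)-L(q)\le-\frac\mu{16}(a^2+b^2+c^2)+\frac52\omega. \tag{12}$$

The negative term controls $R$. Indeed, $T$ is a contraction, so

$$\|\bar f-f_0\|\le c+\|T\bar f-Tq\|\le c+a+b/2.$$

Each of $f_1,f_2,q$ lies within $a+b/2$ of $\bar f$. Hence $R\le2a+b+c$ and $R^2\le6(a^2+b^2+c^2)$. Thus (12) gives

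$$L(\hat f)-L^*\le\Big(5\eta-\frac\mu{96}\Big)R^2+C\Delta(\eta,t).$$

If $\mu>0$, the choice $\eta=\mu/480$ gives the first entry of (6).

For the second entry, let $D=d+N+t$. If $D\le n$, use $R\le3B$ and $\eta=(\sigma/B)\sqrt{D/n}$. If $D>n$, use the deterministic bound $L(\hat f)-L(q)\le3\sigma B$.

The smaller entry is nonrandom, so (6) follows. Since $\hat f$ does not depend on $\delta$, integrating the tail proves the bound in expectation. ∎

## C The Proof of Theorem 3.1

### C.1 Local Entropy of a Clipped Subspace

A vector with small clipped norm may have a few enormous coordinates, so a direct volume argument fails. We sample coordinates so as to miss these with probability at least $e^{-Ck}$, in the spirit of Clarkson and Shor [1989]. We then use the leave-one-out bound on leverage, familiar from Forster and Warmuth [2002].

**Lemma C.1.** *Let $\mathcal U\subset\mathbb R^n$ be a subspace of dimension at most $k$, where $k\ge1$, and let $0<\varepsilon\le r$. Every $\varepsilon$-separated subset of $\{T_1u:u\in\mathcal U,\ \|T_1u\|_n\le r\}$ has at most $(Cr/\varepsilon)^{Ck}$ elements.*

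*Proof.* If $r^2>1/2$, apply Theorem A.2 at scale $\min(\varepsilon,1)$. So assume $r^2\le1/2$.

Let $T_1u_1,\dots,T_1u_J$ be $\varepsilon$-separated points of the set. Write $u_j(i)=\theta_j^\top z_i$ with $\theta_j,z_i\in\mathbb R^k$. Let $\nu$ be the uniform measure on $\{1,\dots,n\}$. Put $m=\lceil k/r^2\rceil$, so that $k\le mr^2\le2k$. Choose $\lambda>0$ with $\lambda|\theta_j|^2\le k$ for all $j$.

For a tuple of indices $(i_1,\dots,i_m)$, define

$$A=\lambda I+\sum_{l=1}^mz_{i_l}z_{i_l}^\top,\qquad\tau(i)=z_i^\top A^{-1}z_i.$$

Say that the tuple *captures* $j$ if

$$\theta_j^\top A\theta_j\le9k\qquad\text{and}\qquad\int\min(\tau,1)\,d\nu\le9r^2. \tag{13}$$

*Step 1: some tuple captures at least $\frac12e^{-4k}J$ indices.* Fix $j$. Let $D_j=\{i:|u_j(i)|\le1\}$, $p=\nu(D_j^c)$ and $\nu_j=\nu(\cdot\mid D_j)$. Since $p+\int_{D_j}u_j^2\,d\nu\le r^2$, we have

$$p\le r^2,\qquad\int u_j^2\,d\nu_j\le\frac{r^2-p}{1-p}\le r^2.$$

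A tuple drawn from $\nu^m$ lies in $D_j^m$ with probability at least $(1-r^2)^m\ge e^{-4k}$. Conditionally on this event, its law is $\nu_j^m$.

Under $\nu_j^m$, the mean of $\sum_lu_j(i_l)^2$ is at most $2k$. By Markov's inequality, the first condition of (13) holds with probability at least $3/4$.

For the second condition, draw one more index $i_{m+1}$ from $\nu_j$ and put $A_+=A+z_{i_{m+1}}z_{i_{m+1}}^\top$. The $m+1$ variables $z_{i_l}^\top A_+^{-1}z_{i_l}$ are exchangeable and sum to at most $k$. By the Sherman–Morrison formula, the last of them equals $\tau(i_{m+1})/(1+\tau(i_{m+1}))$. Since $\min(\tau,1)\le2\tau/(1+\tau)$,

$$\mathbb E\int\min(\tau,1)\,d\nu_j\le\frac{2k}{m+1}\le2r^2.$$

This integral is therefore at most $8r^2$ with probability at least $3/4$. Passing from $\nu_j$ to $\nu$ adds at most $p\le r^2$.

Thus a tuple drawn from $\nu^m$ captures each $j$ with probability at least $\frac12e^{-4k}$. Summing over $j$ proves the claim. Fix such a tuple.

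*Step 2: counting the captured indices.* Put $E=\{i:\tau(i)>1\}$ and $\Sigma=\frac1n\sum_{i\notin E}z_iz_i^\top$. By (13),

$$\nu(E)\le9r^2,\qquad\operatorname{tr}(A^{-1}\Sigma)\le9r^2.$$

The captured $\theta_j$ lie in the ellipsoid $\mathcal E=\{\theta:\theta^\top A\theta\le9k\}$, which contains

$$\mathcal E'=\Big\{\theta:\theta^\top\Big(\frac A{9k}+\frac{16\Sigma}{\varepsilon^2}\Big)\theta\le1\Big\}.$$

By the standard volume bound, $\mathcal E$ is covered by at most

$$3^k\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}\mathcal E'}=3^k\det\Big(I+\frac{144k}{\varepsilon^2}A^{-1}\Sigma\Big)^{1/2}\le3^k\Big(1+\frac{1296r^2}{\varepsilon^2}\Big)^{k/2}\le\Big(\frac{111r}\varepsilon\Big)^k$$

translates of $\mathcal E'$. The first inequality is the AM–GM inequality for the eigenvalues.

Suppose $\theta_j$ and $\theta_{j'}$, $j\ne j'$, lie in the same translate. Then

$$\int_{E^c}(T_1u_j-T_1u_{j'})^2\,d\nu\le(\theta_j-\theta_{j'})^\top\Sigma(\theta_j-\theta_{j'})\le\varepsilon^2/4.$$

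The integral over $E$ is therefore at least $3\varepsilon^2/4$. So $\nu(E)>0$, and the two clipped vectors are at distance at least $\varepsilon/(4r)$ in $L^2(\nu(\cdot\mid E))$. By Theorem A.2, each translate contains at most $(Cr/\varepsilon)^{Ck}$ of the $\theta_j$. Altogether,

$$J\le2e^{4k}(111r/\varepsilon)^k(Cr/\varepsilon)^{Ck},$$

which has the required form. ∎

**Lemma C.2.** *In the setting of Theorem 3.1, let $b\in\mathbb R^n$ and $0<\varepsilon\le r$. The set $\{u\in T_M(V+b):\|u-u_0\|_n\le2r\}$ can be covered by $(Cr/\varepsilon)^{Cd}$ balls of radius $\varepsilon$.*

*Proof.* By scaling, assume $M=2/3$. Every element of $V+b$ has the form $u_0+v$ with $v\in\mathcal U=\operatorname{span}(V,b-u_0)$. The vector $T_M(u_0+v)-u_0$ is obtained by clipping each $v_i$ to a fixed interval that contains $[-1/3,1/3]$ and is contained in $[-1,1]$. It is thus a 1-Lipschitz function of $T_1v$, and

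$$\|T_1v\|_n\le3\|T_M(u_0+v)-u_0\|_n.$$

A maximal $\varepsilon$-separated subset of our set therefore yields an equally large $\varepsilon$-separated subset of $\{T_1v:v\in\mathcal U,\ \|T_1v\|_n\le6r\}$. Apply Lemma C.1 with $k=d+1$. ∎

### C.2 Adding the Nonparametric Component

Let $\mathcal A$ be the set in (5). By Theorem A.1(i), there are sets $\mathcal R_k$ with $|\mathcal R_k|\le2^{2^k}$ and

$$\sup_{\rho\in\mathcal R}\sum_{k\ge0}2^{k/2}\operatorname{dist}(\rho,\mathcal R_k)\le C\sqrt n\,W+r.$$

Let $k_0$ be the least integer with $2^{k_0}\ge C_1(d+N)$, where $C_1$ is a large absolute constant. For $k\ge k_0$, put $\varepsilon_k=2^{k_0-k}r$. The logarithm of the covering number in Lemma C.2 at scale $\varepsilon_k$ is at most $Cd(1+k-k_0)$. If $C_1$ is large enough, both this covering number and $|\mathcal N|$ are at most $2^{2^k}$.

For $k\ge k_0$, let $\mathcal A_{k+2}$ consist of $u_0$ and the centers of these covers for all $b\in\mathcal N+\mathcal R_k$. Then $|\mathcal A_{k+2}|\le1+2^{3\cdot2^k}\le2^{2^{k+2}}$. For $j<k_0+2$, let $\mathcal A_j=\{u_0\}$.

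Take $u=T_M(v+h+\rho)\in\mathcal A$ with $v\in V$, $h\in\mathcal N$ and $\rho\in\mathcal R$. Let $\rho_k$ be a nearest point to $\rho$ in $\mathcal R_k$, and let $\delta_k=\|\rho-\rho_k\|_n$. We claim that

$$\operatorname{dist}(u,\mathcal A_{k+2})\le\delta_k+\varepsilon_k\qquad(k\ge k_0).$$

If $\delta_k>r$, the point $u_0$ proves this. Otherwise $T_M(v+h+\rho_k)$ is within $\delta_k$ of $u$, hence within $2r$ of $u_0$, and so within $\varepsilon_k$ of $\mathcal A_{k+2}$.

Summing over the levels,

$$\sum_j2^{j/2}\operatorname{dist}(u,\mathcal A_j)\le C2^{k_0/2}r+2\sum_{k\ge k_0}2^{k/2}(\delta_k+\varepsilon_k)\le C\big(r\sqrt{d+N}+\sqrt n\,W\big).$$

For $u=u_0$ the sum is zero. This bounds $\gamma_2(\mathcal A)$, and Theorem A.1(i) gives (5). ∎

## D The Proof of Theorem 3.3

Clipping may increase the empirical loss. We first show that the increase is small. Note that $\mu_0\le\mu\le\sigma/B$.

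**Lemma D.1.** *Under the assumptions of Theorem 3.3, fix $f_0$ with $|f_0|\le B$, $0<\eta\le\mu_0/48$ and $t\ge0$. With probability at least $1-e^{-t}$, every $f\in\mathcal F$ satisfies*

$$L_n(Sf)-L_n(f)\le\eta\|Sf-f_0\|_n^2+C\Delta(\eta,t).$$

*Proof.* In each case we define $\tilde f$ with $S\tilde f=Sf$, put $u=\tilde f-S\tilde f$, and show that

$$\ell(Y_i,Sf(X_i))-\ell(Y_i,f(X_i))\le\zeta_i\big(\tilde f(X_i)-f_0(X_i)\big)-\eta\,u(X_i)^2. \tag{14}$$

Given $X_{1:n}$, the $\zeta_i$ will be independent, centered, $(2K(Y_i)+2\sigma)$-Lipschitz and zero at $0$. Observe that $u(X_i)$ is a 1-Lipschitz function of $\tilde f(X_i)-f_0(X_i)$ that vanishes at $0$. Observe also that Assumption 3.1(iii) applies wherever $u\ne0$.

*Case (a).* Let $\tilde f=f$ and $\xi_i=Y_i-\mathbb E[Y_i\mid X_i]$. Where $u(X_i)\ne0$, we have $|\mathbb E[Y_i\mid X_i]|\le B$. The left side of (14) therefore satisfies

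$$u(X_i)\big(Y_i-Sf(X_i)\big)-\tfrac12u(X_i)^2\le\xi_iu(X_i)-\tfrac12u(X_i)^2.$$

Take $\zeta_i=\xi_iu(X_i)$. Comparing the loss at $\pm2B$ shows that $|y|\le K(y)$, so $|\xi_i|\le K(Y_i)+\sigma$.

*Case (b).* Let $\Lambda=12\sigma/\mu\ge12B$ and $\tilde f=T_{2B+\Lambda}f$. For $s=\pm1$, define

$$\beta_s(y)=\frac{\ell(y,2sB)-\ell(y,sB)}B,\qquad\kappa_s(y)=\beta_s(y)-\frac{\ell(y,2sB)}\Lambda.$$

For every $z\ge0$,

$$\ell(y,s(2B+z))-\ell(y,2sB)\ge\kappa_s(y)\min(z,\Lambda).$$

Indeed, by convexity the left side is at least $\beta_s(y)z$, which suffices if $z\le\Lambda$ or $\beta_s(y)\ge0$. In the remaining case, $\ell\ge0$ shows that it is at least $-\ell(y,2sB)\ge\kappa_s(y)\Lambda$.

Thus the left side of (14) is at most $-\sum_s\kappa_s(Y_i)\,(s\,u(X_i))_+$. Let $\zeta_i$ be this expression minus its conditional mean. Since $\ell(y,2sB)\le3BK(y)$, we have $|\kappa_s|\le2K$, which gives the Lipschitz bound. Wherever Assumption 3.1(iii) applies,

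$$\mathbb E[\kappa_s(Y)\mid X]\ge\frac{\mu B}2-\frac{3B\sigma}\Lambda=\frac{\mu B}4.$$

As $|u|\le\Lambda$, we have $\frac{\mu B}4|u|\ge\frac{\mu_0}{48}u^2$. This proves (14).

In both cases, $u^2+(Sf-f_0)^2\ge\frac12(\tilde f-f_0)^2$. Averaging (14) gives

$$L_n(Sf)-L_n(f)-\eta\|Sf-f_0\|_n^2\le\frac1n\sum_i\zeta_i\big(\tilde f(X_i)-f_0(X_i)\big)-\frac\eta2\|\tilde f-f_0\|_n^2.$$

Theorem 3.1 applies to the functions $\tilde f$, without clipping in case (a) and with $M=2B+\Lambda$ in case (b). Lemma B.1, applied conditionally on $X_{1:n}$ with the second coordinate unused, finishes the proof. ∎

*Proof of Theorem 3.3.* Fix any $f^\circ\in\mathcal F$ with finite risk, and put

$$p=Sf_n,\qquad q=Sf^\circ,\qquad f_0=Tq,\qquad\Gamma_n=L_n(f^\circ)-L_n(q).$$

Then $Tp=Tf_n$. Let $R=\max(\|p-f_0\|,\|q-f_0\|)$. We show that, with probability at least $1-e^{-t}$,

$$L(Tf_n)\le L(q)+\Gamma_n+C\pi(t). \tag{15}$$

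Fix $0<\eta\le\mu_0/220$ and write $\Delta=\Delta(\eta,t)$. Work on the events of Lemmas B.2 and D.1, each used with $t+\log2$. By Lemma D.1 and (11),

$$L_n(p)-L_n(f_n)\le3\eta R^2+C\Delta. \tag{16}$$

*Arbitrary $\mathcal H$.* Combine $L_n(f_n)\le L_n(f^\circ)+\sigma B/n$ with (16), (10) and (9) to get

$$L(Tp)\le L(q)+\Gamma_n+7\eta R^2+C\Delta.$$

Since $R\le3B$, the choice $\eta=\min\{\mu_0/220,\ (\sigma/B)\sqrt{(d+N+t)/n}\}$ gives (15).

*Convex $\mathcal H$.* Let $J_y(a,b)=\ell(y,a)+\ell(y,b)-2\ell(y,\frac{a+b}2)$. By convexity, $J_y\ge0$, and $J_y$ does not increase when the interval between $a$ and $b$ is replaced by a subinterval. Either $Sa=Sb$, or both $Sa$ and $Sb$ lie between $a$ and $b$. Hence $J_y(Sa,Sb)\le J_y(a,b)$.

Apply this to $f_n$ and $f^\circ$ at the sample points. As $(f_n+f^\circ)/2\in\mathcal F$, the optimality of $f_n$ gives

$$L_n(p)+L_n(q)-2L_n\Big(\frac{p+q}2\Big)\le L_n(f^\circ)-L_n(f_n)+\frac{2\sigma B}n.$$

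Add $L_n(p)-L_n(q)$ to both sides, and use (16) and (10):

$$2L(p)-2L\Big(\frac{p+q}2\Big)\le\Gamma_n+11\eta R^2+C\Delta.$$

Let $a=\|p-q\|$ and $c=\|p-Tp\|$. By (8) and (9), the left side is at least $L(Tp)-L(q)+\frac\mu4(a^2+c^2)$. Also $\|p-f_0\|\le c+a$, so $R\le c+2a$ and $R^2\le5(a^2+c^2)$. Therefore

$$L(Tp)\le L(q)+\Gamma_n+\Big(11\eta-\frac\mu{20}\Big)R^2+C\Delta,$$

and $\eta=\mu_0/220$ gives (15).

If $\|f^\circ\|_\infty\le2B$, then $q=f^\circ$ and $\Gamma_n=0$, so (15) is the deviation bound. In general, $\mathbb E\Gamma_n=L(f^\circ)-L(q)$. Integrating the upper tail of $L(Tf_n)-L(q)-\Gamma_n$ therefore gives $\mathbb E\,L(Tf_n)\le L(f^\circ)+C\pi(0)$. Taking the infimum over $f^\circ$ completes the proof. ∎
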